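\documentclass[3p,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat P}
\newcommand{\hW}{\widehat W}
\newcommand{\hN}{\widehat N}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Sharp convergence conditions and error bounds for the general constraint preconditioning iteration method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For singular saddle-point problems, the general constraint preconditioning (GCP) iteration method is known to converge under a spectral condition involving the constraint matrix, provided the $(1,1)$ blocks $W$ of the system and $P$ of the preconditioner are positive definite. We first give a necessary and sufficient condition with no assumption on $W$ or $P$. For positive definite blocks we then show that the worst convergence factor over all complex constraint matrices of any fixed rank is $r=\max_y|y^*(P-W)y|/|y^*Py|$. Our main result is an error bound $9\log(k+2)\,r^k$, valid at every step and independent of the dimension, the constraints and the size of the skew-Hermitian part of $P$. The logarithm is of the best possible order. Exact parameter ranges follow for three choices of $P$. In particular, we determine when the HSS-based constraint preconditioner gives an unconditionally convergent method.
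\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Consider a possibly singular linear system of saddle-point form
\begin{equation}\label{sys}
Ax:=\begin{pmatrix}W&B^*\\-B&C\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=b,
\end{equation}
where $W\in\C^{n\times n}$ with $n\ge2$, $B\in\C^{m\times n}$ has any rank, and $C$ is Hermitian positive semidefinite. Discretized incompressible flow problems are typical examples, with $C=0$ for stable and $C\ne0$ for stabilized discretizations. We write $G_H=(G+G^*)/2$ and call a square matrix $G$ positive definite if $G_H$ is. The Hermitian and skew-Hermitian parts of $W$ are denoted by $H$ and $S$.

A constraint preconditioner \cite{KGW} replaces $W$ by a more convenient matrix $P$ and keeps the other blocks. With the Moore--Penrose inverse it defines the general constraint preconditioning (GCP) iteration method
\begin{equation}\label{gcp}
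x^{(k+1)}=x^{(k)}+M^\dag(b-Ax^{(k)}),\qquad M=\begin{pmatrix}P&B^*\\-B&C\end{pmatrix}.
\end{equation}
The method is called convergent if the iterates tend to a solution of \eqref{sys} for every $b\in\range(A)$ and every $x^{(0)}$. Throughout, $N=P-W$ and $X$ is the leading $n\times n$ block of $M^\dag$. We write $\rho(\cdot)$ for the spectral radius and $\gamma(\cdot)$ for the largest modulus of an eigenvalue different from $1$ (zero if there is none).

For nonsingular real problems, three choices of $P$ have received particular attention:
\begin{equation}\label{choices}
P=\omega H,\qquad P=\frac1\omega(I+\omega L_s)(I-\omega L_s^T),\qquad P=\frac1{2\alpha}(\alpha I+H)(\alpha I+S).
\end{equation}
Here $\omega,\alpha>0$ and $L_s$ is the strictly lower triangular part of $S$. The first is due to Golub and Wathen \cite{GW} and the second to Botchev and Golub \cite{BG}. The third comes from the Hermitian and skew-Hermitian splitting (HSS) method \cite{BGN}. Zhang, Ren and Zhou \cite{ZRZ} introduced HSS-based constraint preconditioners and studied their invertibility and convergence.

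For singular problems, Cao \cite{Cao} characterized the convergence of general schemes that use $M^\dag$, and Zhang and Shen \cite{ZS} studied singular constraint preconditioners. The work closest to ours is that of Yang, Zhang and Wu \cite{YZW}. For real data with $C=0$ and with $W$ and $P$ positive definite, they proved that \eqref{gcp} is convergent if and only if $\gamma(XN)<1$. They deduced sufficient conditions on $\omega$ for the first two choices in \eqref{choices}, and asked how the third performs on singular problems. Related later work treats triangular splittings \cite{DYW} and nonsingular preconditioners \cite{HMZ} for singular problems, and constraint preconditioners whose $(1,1)$ block has a kernel \cite{Loghin}.

The criterion $\gamma(XN)<1$ relies on definiteness, has to be checked again for each $B$, and gives no bound for the error after finitely many steps. In this work we remove these three limitations. Theorem \ref{thm:fixed} is a criterion for arbitrary $W$ and $P$. For positive definite $W$ and $P$, our main result, Theorem \ref{thm:main}, shows that
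\begin{equation}\label{r}
r=\max_{0\ne y\in\C^n}\frac{|y^*Ny|}{|y^*Py|}
\end{equation}
is the exact worst convergence factor over the constraints, and that the error $\eps^{(k)}$ in $u^{(k)}$ satisfies
\begin{equation}\label{bound}
\|\eps^{(k+1)}\|_{P_H}\le 9\log(k+2)\,r^k\,\|N\eps^{(0)}\|_{P_H^{-1}},\qquad k\ge0,
\end{equation}
for all $B$ and $C$. Here $\|y\|_G=(y^*Gy)^{1/2}$. The bound becomes false if $9\log(k+2)$ is replaced by $\frac18\log(k+1)$.

The quotients $y^*Ny/y^*Py$ form the numerical range of the pencil $N-\lambda P$. Its use for enclosing eigenvalues, including those of projected pencils, is well known; see \cite{LR,BM}. The difficulty in \eqref{bound} is to pass from eigenvalues to powers. If $P$ is Hermitian, Berger's power inequality (see \cite{Pearcy}) does this with the factor $2$, and the recent solution of Crouzeix's conjecture \cite{Jin,LS} gives the same factor for all polynomials on the numerical range. These results do not cover non-Hermitian $P$, such as the last two matrices in \eqref{choices}. There the standard resolvent argument gives a factor of order $k$. We show that the true order is $\log k$, so that no constant factor is possible.

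Section \ref{sec:2} proves these results. Section \ref{sec:3} derives exact parameter ranges for the three matrices \eqref{choices}. Section \ref{sec:4} gives examples, and Section \ref{sec:5} contains concluding remarks.

\section{Convergence properties}\label{sec:2}
We start from the following known characterization.
\begin{lemma}\label{lem:cao}\cite{Cao}
Let $T=I-M^\dag A$. Scheme \eqref{gcp} is convergent if and only if $\nul(M^\dag A)=\nul(A)$, $\rank(I-T)=\rank((I-T)^2)$ and $\gamma(T)<1$.
\end{lemma}

\subsection{The condition for given constraints}
In this subsection $W$ and $P$ are arbitrary. We use the null-space reduction that is customary in constraint preconditioning \cite{KGW,DGSW}. Let the columns of $Z$ be an orthonormal basis of $\mathcal V=\{u:Bu\in\range(C)\}$, so that $\mathcal V=\nul(B)$ when $C=0$. Put
\[
\hP=Z^*(P+B^*C^\dag B)Z,\qquad \hW=Z^*(W+B^*C^\dag B)Z,\qquad \hN=\hP-\hW=Z^*NZ .
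\]
If $\mathcal V=\{0\}$, these matrices are empty and count as nonsingular.

\begin{lemma}\label{lem:red}
Let $\mathcal N=\nul(B^*)\cap\nul(C)$. Then $\dim\nul(M)=\dim\mathcal N+\dim\nul(\hP)$. If $\hP$ is nonsingular, then $\nul(M)=\nul(M^*)=\{0\}\times\mathcal N$ and $X=Z\hP^{-1}Z^*$. The statements about null spaces also hold for $A$ and $\hW$.
\end{lemma}
\emph{Proof}. Suppose that $Pu+B^*v=w$ and $Bu=Cv$. Then $u=Z\xi$ for some $\xi$. Since $CC^\dag BZ=BZ$, we have $Z^*B^*v=Z^*B^*C^\dag Cv=Z^*B^*C^\dag Bu$, and hence
\begin{equation}\label{red}
\hP\xi=Z^*w .
\end{equation}
Taking $w=0$ shows that $(u,v)\mapsto\xi$ maps $\nul(M)$ into $\nul(\hP)$, with kernel $\{0\}\times\mathcal N$. This map is onto. Indeed, let $\hP\xi=0$ and $u=Z\xi$. Then $(P+B^*C^\dag B)u$ lies in $\mathcal V^\perp=\range(B^*(I-CC^\dag))$, so it equals $-B^*v_0$ with $Cv_0=0$, and $(u,C^\dag Bu+v_0)\in\nul(M)$. This proves the dimension formula.

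The matrix $M^*$ has the same form as $M$, with $P^*$ and $-B$ in place of $P$ and $B$, and its reduced matrix is $\hP^*$. So if $\hP$ is nonsingular, both null spaces equal $\{0\}\times\mathcal N$. Every vector $(w,0)$ then belongs to $\range(M)$, and \eqref{red} applied to $(u,v)=M^\dag(w,0)$ gives $Xw=Z\hP^{-1}Z^*w$. The statements for $A$ are the case $P=W$. $\quad\Box$

Let $a$ be the algebraic multiplicity of $1$ as an eigenvalue of $T$. We always have
\[
a\ge\dim\nul(M^\dag A)\ge\dim\nul(A),
\]
and the first two conditions of Lemma \ref{lem:cao} say exactly that both inequalities are equalities.

To compute $a$, let $\mathcal R=\range(M^\dag)=\range(M^*)$. The matrix $I-T$ maps into $\mathcal R$, so $T$ leaves $\mathcal R$ invariant and induces the identity on the quotient space, whose dimension is $\dim\nul(M)$. On $\mathcal R$ we have $M^\dag M=I$, so there $T$ agrees with
\begin{equation}\label{block}
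M^\dag(M-A)=\begin{pmatrix}XN&0\\ *&0\end{pmatrix}.
\end{equation}
This matrix also maps into $\mathcal R$, so restricting it to $\mathcal R$ preserves its nonzero eigenvalues and their algebraic multiplicities. Therefore $\gamma(T)=\gamma(XN)$ and $a=\dim\nul(M)+\mu$, where $\mu\ge0$ is the algebraic multiplicity of $1$ as an eigenvalue of $XN$. By Lemma \ref{lem:red}, the equality $a=\dim\nul(A)$ is equivalent to $\mu=\rank(\hP)-\rank(\hW)$.

If $\hW$ is nonsingular, the last equality holds exactly when $\hP$ is nonsingular and $\mu=0$. Assume now that both $\hW$ and $\hP$ are nonsingular. Then $XN=Z\hP^{-1}Z^*N$ has the same nonzero eigenvalues as $\hP^{-1}\hN$. Also $A$, $A^*$, $M$ and $M^*$ have the same null space, so the splitting is proper in the sense of \cite{BP}. For an arbitrary $b$, let
\[
x^\star=(u^\star,v^\star)=A^\dag b+(I-A^\dag A)x^{(0)}
\]
be the least-squares solution nearest to $x^{(0)}$. It is a fixed point of \eqref{gcp}, because $b-Ax^\star\in\nul(A^*)=\nul(M^\dag)$. Moreover $x^{(0)}-x^\star\in\range(A^*)=\mathcal R$. Thus each step multiplies $x^{(k)}-x^\star$ by the matrix \eqref{block}, and in particular
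\begin{equation}\label{err}
\eps^{(k)}:=u^{(k)}-u^\star=(XN)^k\eps^{(0)} .
\end{equation}
We have proved the following result.

\begin{theorem}\label{thm:fixed}
Let $W$, $P$ and $B$ be arbitrary and let $C$ be Hermitian positive semidefinite. The GCP method \eqref{gcp} is convergent if and only if
\[
\gamma(XN)<1\qquad\text{and}\qquad \mu=\rank(\hP)-\rank(\hW),
\]
where $\mu$ is the algebraic multiplicity of $1$ as an eigenvalue of $XN$. If $\hW$ is nonsingular, this is equivalent to $\hP$ being nonsingular with $\rho(\hP^{-1}\hN)<1$. In that case $x^{(k)}\to x^\star$ for every $b$, whether or not \eqref{sys} is consistent.
\end{theorem}

If $W$ and $P$ are positive definite, then so are $\hW$ and $\hP$, and $1$ is not an eigenvalue of $\hP^{-1}\hN=I-\hP^{-1}\hW$. The second condition then holds automatically, and for $C=0$ we recover \cite[Theorem 2.2]{YZW}.

\subsection{The condition for all constraints}\label{sec:22}
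Let $P$ be positive definite and let $y=Z\xi$. Adding the nonnegative number $y^*B^*C^\dag By$ to $y^*Py$ decreases neither its real part nor its modulus. Hence, for all $B$ and $C$,
\begin{equation}\label{inherit}
|\xi^*\hN\xi|\le r\,|\xi^*\hP\xi|\quad\text{for all }\xi,\qquad \hP_H\succeq Z^*P_HZ ,
\end{equation}
where $\succeq$ is the semidefinite order. Taking for $\xi$ an eigenvector of $\hP^{-1}\hN$ gives $\rho(XN)\le r$.

Suppose further that $W$, $P$ and $B$ are real and $C=0$. Then $\bar y\in\mathcal V$ whenever $y\in\mathcal V$, so every eigenvalue of $\hP^{-1}\hN$ has modulus at most
\begin{equation}\label{rR}
r_{\R}=\max\{|\lambda|:\ y^*(N-\lambda P)y=y^T(N-\lambda P)y=0\ \text{ for some }0\ne y\in\C^n\}\le r .
\end{equation}
The next lemma shows that both bounds are attained. It does not require $P$ to be positive definite.

\begin{lemma}\label{lem:B}
Let $C=0$, $1\le\ell\le n-1$ and $m>\ell$. Suppose that $y\ne0$ and $y^*(N-\lambda P)y=0$. Then $\hN-\lambda\hP$ is singular for some $B\in\C^{m\times n}$ of rank $\ell$. For real $W$ and $P$, this $B$ can be chosen real in each of the following cases:
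\begin{enumerate}
\item[(i)] $y$ and $\lambda$ are real;
\item[(ii)] $y^T(N-\lambda P)y=0$ and $2\le\ell\le n-2$.
\end{enumerate}
If $W$ is positive definite and $|\lambda|\ge1$, the GCP method is not convergent for this $B$.
\end{lemma}
\emph{Proof}. The vector $w=(N-\lambda P)y$ is orthogonal to $y$. Choose a subspace $\mathcal V$ of dimension $n-\ell$ with $y\in\mathcal V\subseteq w^\perp$, and a matrix $B$ with null space $\mathcal V$. Writing $y=Z\xi$, we get $(\hN-\lambda\hP)\xi=Z^*w=0$. In case (i) the construction can be carried out in $\R^n$. In case (ii) the real and imaginary parts of $y$ are orthogonal to those of $w$. So in every dimension from $2$ to $n-2$ there is a real subspace containing the former and orthogonal to the latter.

If $W$ is positive definite, then $\hW$ is nonsingular. Either $\hP$ is singular or $\lambda$ is an eigenvalue of $\hP^{-1}\hN$, and the last claim follows from Theorem \ref{thm:fixed}. $\quad\Box$

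Now let $W$ be positive definite, $P$ arbitrary and $C=0$, and consider the condition
\begin{equation}\label{cond}
|y^*Ny|<|y^*Py|\qquad\text{for all }0\ne y\in\C^n .
\end{equation}
If it holds, then $\hP$ is nonsingular and $\rho(\hP^{-1}\hN)<1$ for every $B$, so the method is convergent. Suppose it fails at some $y$. If $P=0$, then $\hP$ is singular for every $B$ of rank $\ell$, and the method is not convergent. If $P\ne0$, we may assume $y^*Py\ne0$, since otherwise $|y^*Ny|=|y^*Wy|>0=|y^*Py|$ and we can perturb $y$. Lemma \ref{lem:B} with $\lambda=y^*Ny/y^*Py$ then gives a $B$ of rank $\ell$ for which the method is not convergent.

\subsection{The error after finitely many steps}\label{sec:23}
The next lemma is the key estimate. Splitting a Cauchy integral into a positive part and an adjoint remainder is an idea from the theory of the ordinary numerical range \cite{DD,CP}. For a pencil, the half-plane that provides positivity turns as the point moves round the circle, and it may turn arbitrarily fast. We control it through a monotone choice of argument, a device reminiscent of Kaplan's treatment of close-to-convex functions \cite{Kaplan}.

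\begin{lemma}\label{lem:power}
Let $P$ and $N$ be square matrices with $P_H=I$ and $|y^*Ny|\le r|y^*Py|$ for all $y$. Then every polynomial $q$ of degree at most $k$ satisfies
\[
\|q(P^{-1}N)P^{-1}\|_2\le 3e\log(k+2)\max_{|z|\le r}|q(z)| .
\]
\end{lemma}
\emph{Proof}. By continuity we may assume $r>0$. Put
\[
\tau=\frac{k+1}{k+2},\qquad K=\frac\tau rN,\qquad f(z)=q(rz/\tau),
\]
and let $\|\cdot\|_\infty$ denote the maximum modulus on the closed unit disc. Then $q(P^{-1}N)=f(P^{-1}K)$. The maximum principle, applied to $q(z)/z^k$ in $|z|\ge r$, gives
\begin{equation}\label{fq}
\|f\|_\infty\le\tau^{-k}\max_{|z|\le r}|q(z)| .
\end{equation}
For a unit vector $y$ let $\lambda_y=y^*Ky/y^*Py$, so that $|\lambda_y|\le\tau$. For $|z|<1/\tau$,
\begin{equation}\label{nonzero}
|y^*(P-zK)y|=|y^*Py|\,|1-z\lambda_y|\ge1-\tau|z|>0 .
\end{equation}
Hence $F(z)=(P-zK)^{-1}=\sum_{j\ge0}z^j(P^{-1}K)^jP^{-1}$ is analytic in $|z|<1/\tau$, and
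\begin{equation}\label{res}
\|F(z)\|_2\le\frac1{1-\tau|z|}.
\end{equation}

\emph{Step 1: the choice of argument.} With principal values, set
\[
a_y(t)=\Arg(y^*Py)+\Arg(1-\lambda_ye^{it}).
\]
Both numbers on the right lie in the open right half-plane. So $a_y(t)$ is an argument of $y^*(P-e^{it}K)y$ that is continuous in $(y,t)$ and $2\pi$-periodic in $t$. Since $\operatorname{Re}(1-w)^{-1}>1/2$ for $|w|<1$,
\[
a_y'(t)=1-\operatorname{Re}\frac1{1-\lambda_ye^{it}}<\frac12 .
\]
Maxima and minima of nonincreasing functions are nonincreasing. Therefore
\[
\varphi(t)=\frac12\Big(\max_{\|y\|_2=1}a_y(t)+\min_{\|y\|_2=1}a_y(t)\Big)
\]
is continuous and $2\pi$-periodic, and $\varphi(t)-t/2$ is nonincreasing.

For fixed $t$ the values $a_y(t)$ fill a compact interval, because the unit sphere is connected. Its length is less than $\pi$. Otherwise the numerical range of $P-e^{it}K$ would contain two points in opposite directions. Being convex by the Toeplitz--Hausdorff theorem, it would then contain $0$, contrary to \eqref{nonzero}. Thus $|a_y(t)-\varphi(t)|<\pi/2$ for all $y$, which means that $e^{-i\varphi(t)}(P-e^{it}K)$ is positive definite. Writing $F=F(e^{it})$ and $\varphi=\varphi(t)$, we obtain
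\begin{equation}\label{Q}
Q(t):=e^{i\varphi}F+e^{-i\varphi}F^*=F\big[e^{i\varphi}(P-e^{it}K)^*+e^{-i\varphi}(P-e^{it}K)\big]F^*\succeq0 .
\end{equation}

\emph{Step 2: an integral estimate.} We claim that, for $j=1,2$ and every polynomial $g$,
\begin{equation}\label{int}
\Big\|\frac1{2\pi}\int_0^{2\pi}e^{ij\varphi(t)}g(e^{it})F(e^{it})\,dt\Big\|_2\le L\|g\|_\infty,\qquad
L=\int_0^1\frac{ds}{1-\tau s}=\frac{\log(k+2)}{\tau}.
\end{equation}
Let $G(z)=\int_0^zg(w)F(w)\,dw$. Integrating \eqref{res} along a radius gives $\|G(e^{it})\|_2\le L\|g\|_\infty$. By Step 1, the function $\psi(t)=j\varphi(t)-t$ is continuous and nonincreasing, and $\psi(2\pi)=\psi(0)-2\pi$. So $e^{i\psi}$ is periodic and has total variation $2\pi$ over a period. Stieltjes integration by parts gives
\[
\int_0^{2\pi}e^{ij\varphi(t)}g(e^{it})F(e^{it})\,dt=-i\int_0^{2\pi}e^{i\psi(t)}\,dG(e^{it})=i\int_0^{2\pi}G(e^{it})\,de^{i\psi(t)},
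\]
and \eqref{int} follows.

\emph{Step 3: the Cauchy integral.} The Taylor series of $F$ and the identity $F=e^{-i\varphi}Q-e^{-2i\varphi}F^*$ yield
\[
f(P^{-1}K)P^{-1}=\frac1{2\pi}\int_0^{2\pi}f(e^{-it})F\,dt=J_1-J_2,
\]
where
\[
J_1=\frac1{2\pi}\int_0^{2\pi}f(e^{-it})e^{-i\varphi}Q\,dt,\qquad
J_2=\frac1{2\pi}\int_0^{2\pi}f(e^{-it})e^{-2i\varphi}F^*\,dt .
\]
By \eqref{Q} we have $|w^*Qy|\le(w^*Qw+y^*Qy)/2$ for all $w$ and $y$. Together with \eqref{int} for $j=1$ and $g=1$, this gives
\[
\|J_1\|_2\le\|f\|_\infty\Big\|\frac1{2\pi}\int_0^{2\pi}Q\,dt\Big\|_2\le2L\|f\|_\infty .
\]
The matrix $J_2^*$ is the integral in \eqref{int} with $j=2$ and $g(z)=\overline{f(\bar z)}$, so $\|J_2\|_2\le L\|f\|_\infty$. The lemma now follows from \eqref{fq} and $\tau^{-k-1}<e$. $\quad\Box$

We return to \eqref{gcp} with $W$ and $P$ positive definite. Put
\[
\widetilde P=\hP_H^{-1/2}\hP\hP_H^{-1/2},\qquad \widetilde N=\hP_H^{-1/2}\hN\hP_H^{-1/2},\qquad Y=P_H^{1/2}Z\hP_H^{-1/2}.
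\]
By \eqref{inherit}, the pair $\widetilde P,\widetilde N$ satisfies the hypotheses of Lemma \ref{lem:power}, and $\|Y\|_2\le1$. Since $X=Z\hP^{-1}Z^*$ and $3e<9$, every polynomial $q$ of degree at most $k$ satisfies
\begin{equation}\label{poly}
\big\|P_H^{1/2}q(XN)XP_H^{1/2}\big\|_2=\big\|Yq(\widetilde P^{-1}\widetilde N)\widetilde P^{-1}Y^*\big\|_2\le9\log(k+2)\max_{|z|\le r}|q(z)| .
\end{equation}
By \eqref{err} we have $\eps^{(k+1)}=(XN)^kX\,N\eps^{(0)}$. So the choice $q(z)=z^k$ proves \eqref{bound}.

\subsection{The sharpness of the logarithmic factor}
The construction below combines two classical tools. One is Landau's extremal function for the partial sums of bounded power series \cite{Landau}. The other is the backward shift model of an inner function \cite{NF}.

\begin{lemma}\label{lem:lower}
For every $k\ge1$ there are real positive definite matrices $W$ and $P$ with $r<1$, a real rank-deficient $B$, and a real $x^{(0)}$ such that, with $C=0$ and $b=0$,
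\[
\|\eps^{(k+1)}\|_{P_H}>\tfrac18\log(k+1)\,\|N\eps^{(0)}\|_{P_H^{-1}} .
\]
\end{lemma}
\emph{Proof}. Let $a_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$, and let $\kappa(z)=\sum_{j=0}^ka_jz^j$. The $a_j$ are positive and strictly decreasing, so $\kappa$ has no zero in $|z|\le1$ by the Enestr\"om--Kakeya theorem. The real rational function
\[
\Theta(z)=\frac{z^k\kappa(1/z)}{\kappa(z)}=\sum_{j\ge0}\theta_jz^j
\]
is therefore analytic on the closed unit disc. It has modulus one on the circle, $\Theta(1)=1$, and $\theta_0=a_k\ne0$. Since $\kappa(z)^2=1+z+\dots+z^k+O(z^{k+1})$, comparing the coefficients of $z^k$ in $\Theta(z)\kappa(z)^2=z^k\kappa(1/z)\kappa(z)$ gives $\sum_{j=0}^k\theta_j=\sum_{j=0}^ka_j^2$. The sequence $ja_j^2$, $j\ge1$, starts at $1/4$, and its successive ratios are $(2j+1)^2/(4j(j+1))>1$. Hence
\begin{equation}\label{tail}
\Big|\sum_{j>k}\theta_j\Big|=\sum_{j=1}^ka_j^2\ge\sum_{j=1}^k\frac1{4j}>\frac14\log(k+1).
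\end{equation}

Let $D$ be the backward shift on real square-summable sequences, and let $\theta=(\theta_0,\theta_1,\dots)$. As $|\Theta|=1$ on the circle, $\theta$ is a unit vector orthogonal to $\mathcal H=\operatorname{span}\{D^j\theta:j\ge1\}$. The space $\mathcal H$ is $D$-invariant. It is finite-dimensional, because $\sum_{l=0}^ka_l\theta_{j-l}=0$ for $j>k$. In an orthonormal basis of $\mathcal H$, let $R$ represent the restriction of $D$, let $p$ represent $D\theta$, and let $c^Ty$ be the initial entry of the sequence $y\in\mathcal H$. Then
\[
c^TR^jp=\theta_{j+1},\qquad j\ge0 .
\]
We have $\rho(R)<1$, because $D^jy\to0$ for every $y$. Also $R$ is nonsingular, because the kernel of $D$ is spanned by $(1,0,\dots)$, which is not orthogonal to $\theta$. For $y\in\mathcal H$ and $s\in\R$,
\[
\|Ry+sp\|_2^2+(c^Ty+s\theta_0)^2=\|y+s\theta\|_2^2=\|y\|_2^2+s^2 .
\]
So the square matrix $\left(\begin{smallmatrix}R&p\\c^T&\theta_0\end{smallmatrix}\right)$ is orthogonal, and $R^TR+cc^T=RR^T+pp^T=I$.

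For $0<t<1$ put $P_0=(I-tR)^{-1}$, $G=(P_0)_H$ and $N_0=P_0-I=tRP_0$. The identities
\[
2G-I=P_0^T(I-t^2R^TR)P_0=P_0(I-t^2RR^T)P_0^T
\]
show that
\begin{equation}\label{three}
2G-I\succ0,\qquad 2G\succeq P_0^Tcc^TP_0,\qquad 2G\succeq P_0pp^TP_0^T .
\end{equation}
Let $y_0=N_0^{-1}P_0p$. The third inequality gives $\|N_0y_0\|_{G^{-1}}\le\sqrt2$. Since $(P_0^{-1}N_0)^{k+1}y_0=(tR)^kp$, the second gives
\[
\|(P_0^{-1}N_0)^{k+1}y_0\|_G\ge\frac1{\sqrt2}\,|c^TP_0(tR)^kp|=\frac1{\sqrt2}\Big|\sum_{j\ge k}t^j\theta_{j+1}\Big| .
\]
By \eqref{tail}, the left-hand side exceeds $\frac18\log(k+1)\|N_0y_0\|_{G^{-1}}$ when $t$ is close to $1$.

Finally take $W=I$, $P=\diag(P_0,1)$ and $u^{(0)}=(y_0,0)$, and let $B$ have two rows, both equal to $(0,\dots,0,1)$. Then $u^\star=0$ and $X=\diag(P_0^{-1},0)$, so the claimed inequality holds. By the first inequality in \eqref{three}, every complex unit vector $y$ has $\operatorname{Re}y^*Py>1/2$. Thus $|y^*Py-1|<|y^*Py|$, that is, $r<1$. $\quad\Box$

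The conclusions of Lemma \ref{lem:lower} are strict inequalities, so they persist under a small nonsymmetric perturbation of $W$. Collecting Subsections \ref{sec:22} and \ref{sec:23} and Lemma \ref{lem:lower}, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $W$ be positive definite, and fix $1\le\ell\le n-1$ and $m>\ell$.
\begin{enumerate}
\item[(a)] For any $P$, the GCP method with $C=0$ is convergent for all $B\in\C^{m\times n}$ of rank $\ell$ if and only if \eqref{cond} holds.
\item[(b)] Let $P$ be positive definite. Then $\rho(XN)\le r$ for all $B$ and $C$, with equality for $C=0$ and some $B$ of rank $\ell$. If $W$ and $P$ are real, $C=0$ and $2\le\ell\le n-2$, the maximum of $\rho(XN)$ over real $B$ of rank $\ell$ is the number $r_{\R}$ in \eqref{rR}.
\item[(c)] Let $P$ be positive definite. For all $B$, $C$, $b$, $x^{(0)}$ and $k\ge0$,
\[
\|u^{(k+1)}-u^\star\|_{P_H}\le9\log(k+2)\,r^k\,\|N(u^{(0)}-u^\star)\|_{P_H^{-1}} .
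\]
\end{enumerate}
Moreover, for each $k\ge1$, no factor smaller than or equal to $\frac18\log(k+1)$ can replace $9\log(k+2)$ in (c) for all problems. This remains so for real singular problems with $C=0$ and $r<1$.
\end{theorem}

\begin{remark}
For nonsymmetric $P$, the analysis in \cite{YZW} bounds $\gamma(XN)$ by $\|P_H^{-1/2}NP_H^{-1/2}\|_2$. This norm is never smaller than $r$, and it can be larger by an arbitrary factor. For $P=2W$ we have $r=1/2$, whereas the norm equals $\frac12(1+\rho(H^{-1}S)^2)^{1/2}$.
\end{remark}

\begin{remark}
For given $B$ and $C$, the proof of (c) allows $r$ to be replaced by $\max_\xi|\xi^*\hN\xi|/|\xi^*\hP\xi|\le r$. Inequality \eqref{poly} also covers polynomial accelerations of the GCP method.
\end{remark}

\section{Three choices of matrix $P$}\label{sec:3}
In this section $W=H+S$ is real and positive definite, and $P$ is one of the matrices \eqref{choices}. Statements that the method is not convergent refer to $C=0$ and to matrices $B$ with $m>\rank(B)$.

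\subsection{Symmetric submatrix $P$}
For $P=\omega H$, the eigenvalue computation of \cite{GW,YZW} becomes exact when it is carried out on $\nul(B)$. Let $C=0$, $\nul(B)\ne\{0\}$, and
\[
\eta_B=\rho\big((Z^*HZ)^{-1}Z^*SZ\big),\qquad \eta=\rho(H^{-1}S).
\]
These numbers are the maxima of $|y^*Sy|/y^*Hy$ over $\nul(B)$ and over $\C^n$, respectively. So $\eta_B\le\eta$, with equality if $\nul(B)$ contains the real and imaginary parts of a vector at which the second maximum is attained. The eigenvalues of $\hP^{-1}\hN$ have the form $1-(1+is)/\omega$ with $s$ real, and the largest value of $|s|$ is $\eta_B$. Thus
\[
\rho(XN)^2=1-\frac2\omega+\frac{1+\eta_B^2}{\omega^2},
\]
and Theorem \ref{thm:fixed} gives the following statement.

\begin{theorem}
With $P=\omega H$, $C=0$ and $\nul(B)\neq\{0\}$, the GCP method is convergent if and only if $\omega>(1+\eta_B^2)/2$. The optimal parameter is $\omega=1+\eta_B^2$, with convergence factor $\eta_B/(1+\eta_B^2)^{1/2}$. For $1\le\ell\le n-2$, the sufficient condition $\omega>(1+\eta^2)/2$ of \cite{YZW} is necessary for convergence with all real $B$ of rank $\ell$.
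\end{theorem}

\subsection{Triangular product submatrix $P$}
For the second matrix in \eqref{choices} we have $P_H=\omega^{-1}I-\omega L_sL_s^T$, and $N=P_H-H$ is symmetric. The function $\lambda_{\max}(\omega H+2\omega^2L_sL_s^T)$ increases strictly from $0$ to $\infty$. Let $\omega_*$ be the positive root of
\begin{equation}\label{omega}
\lambda_{\max}(\omega H+2\omega^2L_sL_s^T)=2 .
\end{equation}
Then $\omega<\omega_*$ is equivalent to $2P_H-H\succ0$. The latter inequality occurs as an intermediate sufficient condition in \cite{YZW}. We show that it is also necessary and find the exact worst factor.

If $\omega<\omega_*$, then $P$ is positive definite and
\[
\frac{|y^*Ny|}{|y^*Py|}\le\frac{|y^*(P_H-H)y|}{y^*P_Hy}\le\rho(I-P_H^{-1}H)<1 .
\]
The first two inequalities are equalities at a suitable real eigenvector of $P_H^{-1}H$. So $r=\rho(I-P_H^{-1}H)$, and by Lemma \ref{lem:B}(i) this factor is attained with real $B$. The extreme eigenvalues of $P_H^{-1}H$ increase strictly with $\omega$. Both tend to $0$ as $\omega\to0$, and the larger tends to $2$ as $\omega\to\omega_*$. Hence $r$ is least at the unique point where their sum is $2$.

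If $\omega\ge\omega_*$, there is a real $y\ne0$ with $2y^TPy\le y^THy$. We may assume $y^TPy\ne0$. Otherwise the inequality is strict, and we can perturb $y$, since $P_H\ne0$ by the singularity of $L_s$. Then $\lambda=1-y^THy/y^TPy$ satisfies $|\lambda|\ge1$, and Lemma \ref{lem:B}(i) applies.

\begin{theorem}\label{thm:tri}
Let $P=\omega^{-1}(I+\omega L_s)(I-\omega L_s^T)$ and $1\le\ell\le n-1$. If $0<\omega<\omega_*$, the GCP method is convergent for all $B$ and $C$. Its worst convergence factor is $\rho(I-P_H^{-1}H)$, which is attained with a real $B$ of rank $\ell$. This factor is minimized by the unique $\omega\in(0,\omega_*)$ with
\[
\lambda_{\min}(P_H^{-1}H)+\lambda_{\max}(P_H^{-1}H)=2 .
\]
If $\omega\ge\omega_*$, the method is not convergent for some real $B$ of rank $\ell$.
\end{theorem}

The upper limit in \cite[Theorem 3.4]{YZW} is the positive root $\omega_0$ of $\omega\lambda_{\max}(H)+2\omega^2\|L_s\|_2^2=2$. Comparison with \eqref{omega} shows that $\omega_0\le\omega_*$. The inequality is strict unless $H$ and $L_sL_s^T$ have a common eigenvector for their largest eigenvalues.

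\subsection{HSS-based submatrix $P$}
Let $P$ be the third matrix in \eqref{choices}. Without constraints, $\rho(P^{-1}N)<1$ for every $\alpha>0$ \cite{BGN}. We now determine how much of this survives under constraints. For a unit vector $y\in\C^n$ write $y^*Wy=h+is$, with $h>0$ and $s$ real. Since
\[
2\alpha P=\alpha^2I+HS+\alpha W,\qquad 2\alpha N=\alpha^2I+HS-\alpha W,
\]
we have
\begin{equation}\label{hss}
|y^*Py|^2-|y^*Ny|^2=\frac h\alpha\big(\alpha^2-d(y)\big),\qquad d(y)=-\frac{\operatorname{Re}\big((h-is)\,y^*HSy\big)}{h}.
\end{equation}
Thus \eqref{cond} is equivalent to $\alpha^2>\delta(W):=\max_{\|y\|_2=1}d(y)$. For real $y$ we have $d(y)=-y^THSy$. As $HS$ has zero trace, this shows that $\delta(W)\ge0$. It also shows that $P$ is positive definite when $\alpha^2>\delta(W)$, so that Theorem \ref{thm:main} applies with $r<1$. The next lemma gives the best bound for $\delta(W)$ in terms of spectral data.

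\begin{lemma}\label{lem:delta}
Let $\mathcal W$ be the class of real matrices $W$, of any order, with $h_-I\preceq H\preceq h_+I$ and $\|S\|_2\le\beta$, where $0<h_-\le h_+$. Every $W\in\mathcal W$ satisfies $\delta(W)\le\delta_*$, where
\[
\delta_*=\max_{h_-\le h\le h_+,\ 0\le s\le\beta}\left(\frac{\sqrt{(h_+-h)(h-h_-)(\beta^2-s^2)(h^2+s^2)}}{h}-s^2\right).
\]
There are $W\in\mathcal W$ of order $4$ and a real $B$ for which the GCP method is not convergent whenever $0<\alpha^2\le\delta_*$. Moreover, $\max\{\delta_1,\delta_2\}\le\delta_*\le\delta_1+\delta_2$, where
\[
\delta_1=\frac{\beta(h_+-h_-)}2,\qquad \delta_2=\frac{\beta^2(\sqrt{h_+}-\sqrt{h_-})^2}{4\sqrt{h_+h_-}} .
\]
\end{lemma}
\emph{Proof}. Put $a(h)=((h_+-h)(h-h_-))^{1/2}$. For a unit vector $y$ write $Hy=hy+y'$ and $Sy=isy+y''$, with $y'$ and $y''$ orthogonal to $y$. From $(h_+I-H)(H-h_-I)\succeq0$ we get $\|y'\|_2\le a(h)$, and clearly $\|y''\|_2^2\le\beta^2-s^2$. Since $y^*HSy=ihs+y'^*y''$,
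\[
d(y)=-s^2-\frac{\operatorname{Re}\big((h-is)\,y'^*y''\big)}{h}\le\delta_* .
\]

Let $(h,s)$ attain the maximum defining $\delta_*$, and consider the complex matrices
\[
H=\begin{pmatrix}h&a(h)\\a(h)&h_++h_--h\end{pmatrix},\qquad
S=\begin{pmatrix}is&-\bar\zeta\\ \zeta&-is\end{pmatrix},\qquad
B=\begin{pmatrix}0&1\\0&1\end{pmatrix},
\]
with $\zeta=-(\beta^2-s^2)^{1/2}(h+is)/|h+is|$. The eigenvalues of $H$ are $h_\pm$, and $\|S\|_2=\beta$. The null space of $B$ is spanned by $y=(1,0)^T$, and $d(y)=\delta_*$. Identity \eqref{hss} holds for complex $W$ as well. So by Theorem \ref{thm:fixed} the method is not convergent if $\alpha^2\le\delta_*$. Now replace each matrix $G$ by
\[
\begin{pmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{pmatrix},
\]
with entrywise real and imaginary parts. This operation respects products, adjoints, Moore--Penrose inverses, spectral norms and the semidefinite order. It therefore expresses the same iteration as a real one, with $W\in\mathcal W$ of order $4$.

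For the last claim, note that $\max_ha(h)=(h_+-h_-)/2$ and $\max_ha(h)/h=\nu:=(h_+-h_-)/(2\sqrt{h_+h_-})$. The substitution $s=\beta\sin\vartheta$ gives
\[
\max_{0\le s\le\beta}\big(\nu s\sqrt{\beta^2-s^2}-s^2\big)=\frac{\beta^2}2\big(\sqrt{1+\nu^2}-1\big)=\delta_2 .
\]
Both bounds now follow from $\max\{h,s\}\le\sqrt{h^2+s^2}\le h+s$. $\quad\Box$

It remains to decide when every $\alpha>0$ is admissible. If $HS=cS$ with $c>0$, then $d(y)=-cs^2/h\le0$, and so $\delta(W)=0$.

Conversely, suppose that the method with $C=0$ is convergent for all $\alpha>0$ and all real rank-deficient $B$. Let $\nul(B)$ be spanned by a real unit vector $y$. Letting $\alpha\to0$ in \eqref{hss} gives $y^THSy\ge0$. So the symmetric part $(HS-SH)/2$ of $HS$ is positive semidefinite with zero trace, and hence $HS=SH$.

Assume that $S$ is nonzero on two eigenspaces of $H$, with eigenvalues $h_1<h_2$. Choose complex unit vectors $y_1,y_2$ in these eigenspaces with $Sy_1=is_1y_1$ and $Sy_2=-is_2y_2$, where $s_1,s_2>0$. Let $y=\sqrt{c_1}\,y_1+\sqrt{c_2}\,y_2$, where $c_1,c_2>0$ satisfy
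\[
c_1+c_2=1,\qquad 1<\frac{c_1s_1}{c_2s_2}<\frac{h_2}{h_1}.
\]
Then
\[
h\,d(y)=(c_1s_1-c_2s_2)(c_2h_2s_2-c_1h_1s_1)>0 .
\]
Here $P$ is positive definite, because $HS$ is skew-symmetric. By \eqref{hss}, the number $\lambda=y^*Ny/y^*Py$ has $|\lambda|>1$ for small $\alpha$. We have $y_j^Ty_j=0$ because $y_j^TSy_j=0$, and $y_1^Ty_2=0$ because $h_1\ne h_2$. As $y_1$ and $y_2$ are eigenvectors of both $N$ and $P$, it follows that $y^T(N-\lambda P)y=0$. Each of the two eigenspaces has dimension at least $2$, so $n\ge4$, and Lemma \ref{lem:B}(ii) gives a contradiction. Hence $S$ vanishes on all eigenspaces of $H$ except at most one, and $HS=cS$ for an eigenvalue $c$ of $H$.

\begin{theorem}\label{thm:hss}
Let $P=(2\alpha)^{-1}(\alpha I+H)(\alpha I+S)$.
\begin{enumerate}
\item[(a)] The GCP method is convergent for all complex $B$ and all $C$ if and only if $\alpha^2>\delta(W)$. In that case \eqref{bound} holds with $r<1$.
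\item[(b)] It is convergent for all $W\in\mathcal W$ and all real rank-deficient $B$ if and only if $\alpha^2>\delta_*$. In particular, $\alpha^2>\delta_1+\delta_2$ is sufficient.
\item[(c)] It is convergent for all $\alpha>0$ and all real rank-deficient $B$ if and only if $HS=cS$ for some $c>0$.
\end{enumerate}
\end{theorem}

\section{Numerical examples}\label{sec:4}
The following examples have $C=0$ and are small enough to be evaluated in closed form.

\begin{example}
Let $P=I_3$, let $B$ have two rows equal to $(0,0,1)$, and let
\[
W=\begin{pmatrix}t&1&0\\0&0&0\\0&0&1\end{pmatrix},\qquad t\in\{0,1\}.
\]
The eigenvalues of $XN$ are $1-t$, $1$ and $0$. In both cases $\gamma(XN)=0$ and $\rank(\hP)-\rank(\hW)=1$. For $t=1$ we have $\mu=1$, and the method is convergent although $W$ is singular and indefinite. For $t=0$ we have $\mu=2$, and it is not convergent. So the second condition in Theorem \ref{thm:fixed} cannot be omitted.
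\end{example}

\begin{example}
Let $H=\diag(2,t)$ with $0<t<2$, and $S=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For the triangular product, the limit from \cite{YZW} is $\omega_0=(\sqrt5-1)/2\approx0.618$. Theorem \ref{thm:tri} gives $\omega_*=(\sqrt{t^2+16}-t)/4$, which is about $0.975$ for $t=0.1$.
\end{example}

\begin{example}
Let
\[
H=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad S=\begin{pmatrix}0&4\\-4&0\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\]
For the HSS-based choice,
\[
\hP^{-1}\hN=\frac{\alpha^2-16-5\alpha}{\alpha^2-16+5\alpha},
\]
so the GCP method is convergent exactly for $\alpha>4$. The standard HSS parameter is $\alpha=\sqrt{h_+h_-}=3$. For this value $P$ is positive definite and $\rho(P^{-1}N)\le1/2$ by \cite{BGN}. Nevertheless, each GCP step multiplies an error in $\nul(B)$ by $-11/4$.
\end{example}

\section{Conclusion}\label{sec:5}
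We have characterized the convergence of the GCP method for arbitrary $(1,1)$ blocks. For positive definite blocks, the single number $r$ gives the exact worst convergence factor over the constraints. It also bounds the error at every step, up to a factor whose worst-case order is exactly $\log k$. The HSS-based preconditioner proposed for study in \cite{YZW} converges for all constraints above an exact threshold, and it does so unconditionally only when $HS$ is a multiple of $S$.

Two points remain open. We have not determined the best constant in front of the logarithm. Also, for a fixed real $W$, the necessity in Theorem \ref{thm:hss}(a) uses complex $B$, and we have no closed form for the admissible set of $\alpha$ when only real $B$ are allowed.

\end{document}
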